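\documentclass[11pt,reqno,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sch}{\mathfrak{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Pathwise Adjoint Calculus for Stochastic Reaction-Diffusion Equations with Multiplicative Noise and Arbitrary Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of stochastic reaction-diffusion equations on bounded Lipschitz domains in $\R^d$ by deterministic $L^2$ controls, with a quadratic cost. The reaction term is any $C^1$ function that vanishes at zero and whose derivative is bounded above. The noise is of trace class, with a Lipschitz and continuously G\^ateaux differentiable coefficient. We prove that the cost is continuously Fr\'echet differentiable, and we represent its gradient through the mean of a pathwise adjoint state. This state is a limit of solutions of backward random PDEs with explicit jumps, so no backward SPDE is needed. It takes values in $L^2$ if $d=1$, and in every dimension for Nemytskii noise. In general it has negative Sobolev regularity of every order $\alpha>d/2-1$, and for $d\ge2$ this threshold is sharp. This extends a theorem of Stannat and Wessels, which requires $d=1$, cubic growth, $L^6$ controls and additive noise. We also prove their numerical observation that additive noise destroys the optimality of the zero control at an unstable steady state.
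\end{abstract}

\tableofcontents

\section{Introduction}
The subject of this paper is the controlled SPDE
\begin{equation}\label{state}
\mathrm du^g_t=\big[\Delta u^g_t+f(u^g_t)+b(t)g(t)\big]\dd t+\sigma(t,u^g_t)\dd W_t,\qquad u^g_0=u^0,
\end{equation}
with homogeneous Neumann boundary conditions on a bounded domain $\Lambda\subset\R^d$. The control $g$ is deterministic, and the cost is
\begin{equation}\label{cost}
J(g)=\E\Big[\frac{c_{\overline\Lambda}}2\int_0^T\|u^g_t-u_{\overline\Lambda}(t)\|^2\dd t+\frac{c_T}2\|u^g_T-u^T\|^2\Big]+\frac\lambda2\int_0^T\|g(t)\|^2\dd t,
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\Lambda)$ and $c_{\overline\Lambda},c_T,\lambda\ge0$.

Stannat and Wessels \cite[Theorem 4.1]{SW} proved that
\begin{equation}\label{formula}
\nabla J(g)=b\,\E[p]+\lambda g,
\end{equation}
where $p$ solves a backward PDE along each trajectory of the state. The gradient can therefore be sampled without computing conditional expectations. They assume that $d=1$, that $f'$ is bounded above and $|f'(r)|\le C(1+r^2)$, that $g\in L^6$, and that the noise is additive. The same type of adjoint equation is used for feedback controls in \cite{SVW}.

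Most other work relies on a backward SPDE, following Bensoussan \cite{B}. Fuhrman and Orrieri \cite{FO} treat dissipative drifts of polynomial growth with additive noise. Spille and Stannat \cite{SS} allow multiplicative noise and dependence on the law, for drifts that satisfy a polynomial growth bound in a Gelfand triple. In finite dimensions, pathwise adjoints for multiplicative noise are well established \cite{GG,DH}. In infinite dimensions they are tied to linear stochastic flows, which have been constructed in Hilbert--Schmidt and Schatten classes by Flandoli \cite{F} and by Goldys and Peszat \cite{GP}. Qian, Yin, Cao and Zhang \cite{Q} use such flows in a maximum principle. They cover jumps and partial observation, but assume a drift with bounded derivative. Without growth conditions, well-posedness of the state equation is studied by Marinelli and Scarpa \cite{MS}, and existence of optimal controls for deterministic equations by Casas and Wachsmuth \cite{CW}. We know of no gradient formula on all of $L^2$ for such nonlinearities.

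We remove all four restrictions of \cite{SW}. We assume that $\Lambda$ is Lipschitz, that $f\in C^1$ with $f(0)=0$ and $f'$ bounded above, and that $\sigma$ is of trace class, Lipschitz and continuously G\^ateaux differentiable. Then the following holds in every dimension.
\begin{enumerate}
\item The cost is continuously Fr\'echet differentiable on $L^2((0,T)\times\Lambda)$ (Theorem \ref{thm:C1}).
\item Formula \eqref{formula} holds with a pathwise adjoint state $p$ (Theorem \ref{thm:main}). For additive noise, $p$ solves the equation of \cite{SW}. For multiplicative noise, $p$ is the limit of solutions of that equation with explicit jumps on a time grid.
\item The adjoint state has finite variance in the Sobolev space of order $-\alpha$ whenever $\alpha\ge0$ and $\alpha>d/2-1$. For $d\geq 2$ the threshold is sharp (Proposition \ref{prop:sharp}). Under an additional condition, which Nemytskii noise satisfies, one can take $\alpha=0$.
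\end{enumerate}
We do not treat space-time white noise, and we give no rates of convergence.

There are two difficulties. First, no integrability of the potential $f'(u^g)$ is available. We cut off the linearized equation where the \emph{state} is large, and the cost of the cutoff is controlled by the energy of the state. This is inspired by renormalized solutions \cite{BM} and by the quasi-continuity of solutions of SPDEs \cite{DMZ}. Second, the propagator of the linearized drift is correlated with the noise increments. This problem is familiar from \cite{PV,NV}, but here the estimates must be independent of the size of the potential. They follow from the elementary inequality \eqref{key}.

Section \ref{sec:setting} contains the assumptions, a stability lemma and the existence of optimal controls. Differentiability is proved in Section \ref{sec:diff}, and the main theorem in Section \ref{sec:grad}. Section \ref{sec:descent} analyzes a gradient method. Section \ref{sec:ex} proves sharpness and settles the example that was left open in \cite[Subsection 6.2]{SW}.

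\section{Setting and Well-Posedness of the Control Problem}\label{sec:setting}
Let $\Lambda\subset\R^d$ be a bounded connected Lipschitz domain. Put $H=L^2(\Lambda)$, $V=H^1(\Lambda)$ and $\G=L^2((0,T)\times\Lambda)$. Let $W=(W^k)_{k\ge1}$ be independent Brownian motions on a filtered probability space satisfying the usual conditions. For $G=(G_k)\in\ell^2(H)$ we write $G\dd W=\sum_kG_k\dd W^k$, $|G|^2=\sum_kG_k^2$ and $\|G\|^2=\int_\Lambda|G|^2$. For processes, $\|G\|_{L^m}^m=\E\int\|G_t\|^m\dd t$. The following assumptions hold throughout, with constants $L,K\ge0$.
\begin{enumerate}
\item[(A1)] $f\in C^1(\R)$, $f(0)=0$ and $f'\le L$.
\item[(A2)] $\sigma:[0,T]\times H\to\ell^2(H)$ is measurable and G\^ateaux differentiable in $u$. We have $\|\sigma(t,0)\|\le K$ and $\|\sigma'(t,u)v\|\le K\|v\|$, and $u\mapsto\sigma'(t,u)v$ is continuous for all $t,v$.
\item[(A3)] $u^0\in L^6(\Omega,\mathcal F_0;H)$, $b\in L^\infty((0,T)\times\Lambda)$, $u_{\overline\Lambda}\in\G$ and $u^T\in H$.
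\end{enumerate}
Where stated, we also assume
\begin{equation}\label{S}\tag{S}
\sum_k\|\sigma_k'(t,u)^*v\|^2\le K^2\|v\|^2\qquad\text{for all }t,u,v.
\end{equation}

\begin{remark}
Condition \eqref{S} holds for Nemytskii coefficients $\sigma(u)(x)=\varsigma(x,u(x))$ with $\varsigma(x,\cdot)\in C^1(\R;\ell^2)$ and $|\partial_r\varsigma|\le K$, because the $\sigma_k'$ are then self-adjoint. It also holds if $\sum_k\|\sigma_k'\|_{\mathcal L(H)}^2\le K^2$. After enlarging $K$, this covers finitely many Brownian motions, and $Q$-Wiener processes of trace class with a coefficient whose derivative is bounded in $\mathcal L(H,\mathcal L(H))$.
\end{remark}

Constants $C$ may depend on the data and on a bound for $\|g\|_\G$. They never depend on truncation levels, time steps or initial times.

We use standard facts about the Neumann heat semigroup $S_t=e^{t\Delta}$, see \cite{D}. It is self-adjoint and positivity preserving, $S_t1=1$, and $\|S_t\|_{H\to L^\infty}\le Ct^{-d/4}$ for $t\le T$. Let $(e_i)_{i\ge0}$ be an orthonormal basis of eigenfunctions of $-\Delta$, with eigenvalues $0=\mu_0<\mu_1\le\dots$. Then $e_i\in L^\infty$ and $1+\mu_i\asymp(1+i)^{2/d}$. Let $P_N$ be the projection onto the span of $e_0,\dots,e_{N-1}$, with $P_0=0$. Let $H_{-\alpha}$ be the completion of $H$ for the norm $\|(1-\Delta)^{-\alpha/2}v\|$. The Schatten class $\Sch_q$ has the norm $\|\cdot\|_q$.

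Let $E_s$ be the space of progressively measurable processes in
\[
C([s,T];L^2(\Omega;H))\cap L^2(\Omega\times(s,T);V).
\]
We say that $X\in E_s$ \emph{has coefficients} $(D,G)$ if $\mathrm dX=(\Delta X+D)\dd t+G\dd W$ when tested against each $e_i$. Here $D$ and $G$ are progressively measurable, $D\in L^1(\Omega\times(s,T)\times\Lambda)$ and $\|G\|_{L^2}<\infty$. A solution of \eqref{state} is a process $u\in E_0$ with $u_0=u^0$ and coefficients $(f(u)+bg,\sigma(\cdot,u))$.

\begin{lemma}\label{lem:ito}
Let $X^1,\dots,X^m\in E_s$ have coefficients $(D^i,G^i)$, and let $F\in C^2(\R^m)$ have bounded first and second derivatives. Then, summing over repeated indices,
\[
\E\int_\Lambda\big(F(X_t)-F(X_s)\big)=\E\int_s^t\!\!\int_\Lambda\Big[\partial_iF(X)D^i-\partial_{ij}F(X)\big(\nabla X^i\cdot\nabla X^j-\tfrac12G^i\cdot G^j\big)\Big].
\]
\end{lemma}

\begin{proof}
The process $S_\varepsilon X$ is an It\^o process in $H^m$. The functional $v\mapsto\int_\Lambda F(S_\varepsilon v)$ is $C^2$, and its derivatives are uniformly continuous on bounded sets, since $S_\varepsilon$ maps $H$ into $L^\infty$. It\^o's formula and an integration by parts give the identity for $S_{2\varepsilon}X$, $S_{2\varepsilon}D$ and $S_{2\varepsilon}G$. These converge in $L^2(V)$, $L^1$ and $L^2$, respectively, so we may let $\varepsilon\to0$.
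\end{proof}

For a bounded, progressively measurable potential $a\le L$, let $U^a(t,s)$ be the pathwise propagator of $\partial_t=\Delta+a$. It is $\mathcal F_t$-measurable and increasing in $a$. In the order of positivity preserving operators,
\begin{equation}\label{dom}
0\le U^a(t,s)\le e^{L(t-s)}S_{t-s}.
\end{equation}
If $a$ is not bounded below, we define $U^a$ as the decreasing limit of $U^{a\vee(-l)}$, as for absorption semigroups \cite{Vo}. The operators and their adjoints converge strongly, and the composition law and \eqref{dom} persist. In particular $U^a(t,s)\in\Sch_2$ for $t>s$.

Let $a\le L$ be bounded, and let $y$ be a variational solution on $[s,T]$ with coefficients $(ay+h,G)$, where $\|G_t\|\le K\|y_t\|+\gamma_t$. The usual energy estimate \cite{LR} gives, for $m\in\{2,4,6\}$,
\begin{equation}\label{energy}
\E\sup_t\|y_t\|^m+\E\Big(\int_s^T\|\nabla y\|^2\Big)^{m/2}\le C\,\E\Big[\|y_s\|^m+\Big(\int_s^T\|h\|\Big)^m+\Big(\int_s^T\gamma^2\Big)^{m/2}\Big].
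\end{equation}
The constant does not depend on $a$.

For $l\in\mathbb N$ define $f_l$ by $f_l(0)=0$ and $f_l'=f'\vee(-l)$, and put $f_\infty=f$. On each bounded interval, $f_l=f$ for large $l$. Let $u^{l,g}$ denote the solution of \eqref{state} with $f_l$ in place of $f$. For finite $l$ it exists by \cite{LR}.

\begin{lemma}\label{lem:ui}
(a) For $l\in\mathbb N$ and $g$ in a bounded set, $u=u^{l,g}$ satisfies
\begin{equation}\label{apriori}
\sup_t\E\|u_t\|^6+\E\int_0^T\!\!\int_\Lambda\big[|\nabla u|^2+(1+|u|)|f_l(u)|\big]\le C,
\end{equation}
and the family of all $|u^{l,g}_t|^2$ is uniformly integrable on $\Omega\times\Lambda$.

(b) Let $\delta>0$. The family of all $|y_t|^2$ is uniformly integrable, where $t\ge s+\delta$ and $y$ is as in \eqref{energy} with $h=0$, $\gamma=0$ and $\|y_s\|\le1$.
\end{lemma}

\begin{proof}
Write $f_l(u)=au$ with a bounded potential $a\le L$. Then \eqref{energy} bounds the first two terms in \eqref{apriori}. The last is bounded by It\^o's formula for $\|u\|^2$, because $|rf_l(r)|\le2Lr^2-rf_l(r)$ and $|f_l'|\le|f'|$.

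In both (a) and (b), estimate \eqref{energy} gives $\E\|y_t-U^a(t,r)y_r\|^2\le C(t-r)$, where $y=u$ in case (a). By \eqref{dom} we have $|U^a(t,r)y_r|\le CS_{t-r}|y_r|$. For $r=t-\varepsilon$, the right hand side is bounded in $L^4(\Omega\times\Lambda)$ by a constant depending on $\varepsilon$. Letting $\varepsilon\to0$ proves (b). In (a), for $t<\varepsilon$ we take $r=0$ and use that $\{S_t|u^0|:t\le T\}$ is compact in $L^2(\Omega\times\Lambda)$.
\end{proof}

A \emph{bounded family of states} is a family of solutions $u^{l,g}$, $l\le\infty$, with bounded controls, for which the conclusions of Lemma \ref{lem:ui}(a) hold. Let $w=(w^1,w^2)$ be a pair from such a family, and put $|w|=\max_i|w^i|$. Fix a smooth $\theta:\R^2\to[0,1]$ that equals $1$ for $|w|\le\frac12$ and $0$ for $|w|\ge1$. For $M\ge1$ set $\chi=\theta(w/M)$.

Let $z\in E_s$ have coefficients $(D,G)$ and $z_s=0$, and let $\phi\in C_b^2(\R)$ with $\phi(0)=0$. Apply Lemma \ref{lem:ito} to $\phi(z)\theta(w/M)^2$. The first derivatives of $\theta(w/M)^2$ are bounded by $C\chi/M$, and the second derivatives by $C/M^2$. Hence \eqref{apriori} and the Cauchy--Schwarz inequality give
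\begin{equation}\label{cutoff}
\begin{split}
\E\int_\Lambda\phi(z_t)\chi_t^2\le{}&\E\int_s^t\!\!\int_\Lambda\chi^2\Big[\phi'(z)D-\phi''(z)\big(|\nabla z|^2-\tfrac12|G|^2\big)\Big]\\
&+\frac{C_\phi}M\big(1+\|\chi\nabla z\|_{L^2}+\|G\|_{L^2}\big).
\end{split}
\end{equation}
This allows us to ignore the drift wherever the states are large.

\begin{lemma}\label{lem:stab}
Let $(z^n)$ be bounded in $E_s$, with $z^n_s=0$ and coefficients $(D^n,G^n)$. Let $w^n$ be pairs from a bounded family of states. Assume that
\begin{enumerate}
\item[(i)] $\big(\sgn(z^n)D^n-L|z^n|\big)^+1_{\{|w^n|\le M\}}\to0$ in $L^1$ for every $M$;
\item[(ii)] $\big(\|G^n\|-K\|z^n\|\big)^+\to0$ in $L^2(\Omega\times(s,T))$;
\item[(iii)] $\{|z^n_t|^2:n\ge1,\ t\ge s+\delta\}$ is uniformly integrable for every $\delta>0$.
\end{enumerate}
Then $\sup_{t\ge s+\delta}\E\|z^n_t\|^2\to0$ for every $\delta>0$. If (iii) holds for $\delta=0$, so does the conclusion.
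\end{lemma}

\begin{proof}
Given $R,\varepsilon>0$, choose an even $\phi\in C_b^2$ such that
\[
\phi(r)=r^2\ \text{ for }|r|\le R,\qquad0\le\phi'(r)\le2r\ \text{ for }r\ge0,\qquad-\varepsilon\le\phi''\le2.
\]
This is achieved by letting $\phi'$ return to zero slowly. By \eqref{cutoff}, (i) and (ii),
\[
\E\|z^n_t\|^2\le C\int_s^t\E\|z^n_r\|^2\dd r+C\varepsilon+\frac{C_\phi}M+o(1)+\E\int_\Lambda|z^n_t|^21_{\{|z^n_t|>R\}\cup\{|w^n_t|>M/2\}},
\]
where $o(1)\to0$ uniformly in $t$ as $n\to\infty$. The set in the last term has measure at most $C(R^{-2}+M^{-2})$. Let $n\to\infty$, $M\to\infty$, $\varepsilon\to0$ and $R\to\infty$, in this order. By (iii) and Fatou's lemma, the bounded function $m(t)=\limsup_n\E\|z^n_t\|^2$ satisfies $m(t)\le C\int_s^tm$. Hence $m=0$, and $\int_s^T\E\|z^n_r\|^2\dd r\to0$. Inserting this in the display gives the uniform convergence.
\end{proof}

\begin{proposition}\label{prop:state}
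For every $g\in\G$, equation \eqref{state} has a unique solution $u^g=u^{\infty,g}$. Lemma \ref{lem:ui}(a) extends to $l=\infty$. If $g_n\rightharpoonup g$ in $\G$ and $l_n\to\infty$, where $l_n=\infty$ is allowed, then $u^{l_n,g_n}\to u^g$ in $C([0,T];L^2(\Omega;H))$.
\end{proposition}

\begin{proof}
Take two sequences $w^{1,n}=u^{l_n,g_n}$ and $w^{2,n}=u^{k_n,\tilde g_n}$ from a bounded family of states, with $l_n,k_n\to\infty$ and $g_n-\tilde g_n\rightharpoonup0$. The function
\[
\zeta^n_t=\int_0^tS_{t-r}\,b(r)(g_n-\tilde g_n)(r)\dd r
\]
is bounded in $L^2(0,T;V)$, and it tends to zero in $C([0,T];H)$ by compactness. Put $z^n=w^{1,n}-w^{2,n}-\zeta^n$. On $\{|w^n|\le M\}$ and for large $n$, its drift is $D^n=a^n(z^n+\zeta^n)$ with $-C_M\le a^n\le L$. Moreover $\|G^n\|\le K\|z^n\|+K\|\zeta^n\|$. Lemma \ref{lem:stab} with $\delta=0$ gives
\begin{equation}\label{cauchy}
w^{1,n}-w^{2,n}\to0\quad\text{in }C([0,T];L^2(\Omega;H)).
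\end{equation}
In particular $(u^{l,g})_{l\in\mathbb N}$ is Cauchy. Its limit $u^g$ inherits the conclusions of Lemma \ref{lem:ui}(a). By \eqref{apriori}, the integral of $|f_l(u^{l,g})|$ over $\{|u^{l,g}|>M\}$ is at most $C/M$. Thus $f_l(u^{l,g})\to f(u^g)$ in $L^1$ by Vitali's theorem, and $u^g$ is a solution. The last assertion now follows from \eqref{cauchy}.

Let $z$ be the difference of two solutions. Apply Lemma \ref{lem:ito} to $\phi_R(r)=2R(\sqrt{R^2+r^2}-R)$, which satisfies $0\le\phi_R''\le2$ and increases to $r^2$. In the limit we get $\E\|z_t\|^2\le(2L+K^2)\int_0^t\E\|z_r\|^2\dd r$, so $z=0$.
\end{proof}

\begin{theorem}
Let $G_{\rm ad}\subset\G$ be nonempty, closed and convex. If $G_{\rm ad}$ is bounded or $\lambda>0$, then $J$ attains its minimum on $G_{\rm ad}$.
\end{theorem}

\begin{proof}
Minimizing sequences are bounded, and $J$ is weakly sequentially lower semicontinuous by Proposition \ref{prop:state}.
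\end{proof}

\section{Differentiability and the First Order Condition}\label{sec:diff}
For a state $w$, $l\in\mathbb N$, $s\in[0,T)$ and $v\in H$, let $y_t=\Phi^{w,l}(t,s)v$ solve
\begin{equation}\label{lin}
\mathrm dy=\big[\Delta y+f_l'(w)y\big]\dd t+\sigma'(t,w)y\dd W,\qquad y_s=v.
\end{equation}
We first remove the truncation. The point is that the limit does not depend on how the state is approximated.

\begin{proposition}\label{prop:lin}
For $g\in\G$ and $s\in[0,T)$ there is a linear map $v\mapsto\Phi^g(\cdot,s)v$ into the progressively measurable processes, with $\Phi^g(s,s)v=v$ and $\E\|\Phi^g(t,s)v\|^4\le C\|v\|^4$, that has the following property. Let $(w^n)$ be a bounded family of states with $w^n\to u^g$ in $C([0,T];L^2(\Omega;H))$, let $l_n\to\infty$, and let $v_n\rightharpoonup v$ in $H$. Then
\[
\Phi^{w^n,l_n}(\cdot,s)v_n\to\Phi^g(\cdot,s)v\quad\text{in }C([s+\delta,T];L^2(\Omega;H))\text{ for every }\delta>0.
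\]
If $g_n\rightharpoonup g$, then $\Phi^{g_n}(\cdot,s)v_n\to\Phi^g(\cdot,s)v$ in the same sense.
\end{proposition}

\begin{proof}
Take two such sequences $(w^n,l_n)$ and $(\tilde w^n,\tilde l_n)$, and any $v_n$ with $\|v_n\|\le1$. Denote the solutions of \eqref{lin} by $y^n,\tilde y^n$, the potentials by $a^n,\tilde a^n$, and the noise operators by $B^n,\tilde B^n$. The difference $z^n=y^n-\tilde y^n$ has coefficients
\[
D^n=a^nz^n+(a^n-\tilde a^n)\tilde y^n,\qquad G^n=B^nz^n+(B^n-\tilde B^n)\tilde y^n.
\]
We apply Lemma \ref{lem:stab} with the pairs $(w^n,\tilde w^n)$. On the set where both states are bounded by $M$, the difference $a^n-\tilde a^n$ is bounded and tends to zero in measure. Since $\tilde y^n$ is bounded in $L^2$, condition (i) holds. Next,
\[
\|(B^n-\tilde B^n)\tilde y^n\|\le\|(B^n-\tilde B^n)P_N\|_{\rm op}\|\tilde y^n\|+2K\mu_N^{-1/2}\|\nabla\tilde y^n\|.
\]
For fixed $N$ the operator norm is bounded and tends to zero in measure, by (A2). Together with \eqref{energy} for $m=4$ this gives (ii). Condition (iii) is Lemma \ref{lem:ui}(b).

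Hence $z^n\to0$ on $[s+\delta,T]$. As the $v_n$ were arbitrary, $\Phi^{w^n,l_n}(\cdot,s)v$ converges uniformly in $\|v\|\le1$ to a limit $\Phi^g(\cdot,s)v$ that depends only on $g$. The moment bound follows from \eqref{energy}.

Let $U=U^{f'(u^g)}$. Apply \eqref{energy} to $\Phi^{u^g,l}(\cdot,s)v-U^{f_l'(u^g)}(\cdot,s)v$ and let $l\to\infty$. This yields
\[
\sup_{t\ge s+\delta}\E\|\Phi^g(t,s)v\|^2\le C\,\E\|U(s+\delta,s)v\|^2+C\int_s^T\E\|U(r,s)v\|^2\dd r.
\]
The operators $U(r,s)$, $r>s$, are compact and uniformly bounded. So the right hand side tends to zero along weakly null sequences, which proves the first assertion. For the second, choose $l_n\ge n$ such that $\Phi^{u^{g_n},l_n}(\cdot,s)v_n$ is within $1/n$ of $\Phi^{g_n}(\cdot,s)v_n$ on $[s+1/n,T]$, and use Proposition \ref{prop:state}.
\end{proof}

For a given control $g$ put
\[
\xi=c_T(u^g_T-u^T),\qquad\psi_t=c_{\overline\Lambda}\big(u^g_t-u_{\overline\Lambda}(t)\big),\qquad\Gamma_s(y)=\langle y_T,\xi\rangle+\int_s^T\langle y_t,\psi_t\rangle\dd t.
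\]
Define $\bar p^g_s\in H$ by $\langle\bar p^g_s,v\rangle=\E\,\Gamma_s(\Phi^g(\cdot,s)v)$ for $v\in H$. Then $\|\bar p^g_s\|\le C$.

\begin{theorem}\label{thm:C1}
Under (A1)--(A3), $J$ is continuously Fr\'echet differentiable on $\G$, and $\nabla J(g)=b\bar p^g+\lambda g$. If $g_n\rightharpoonup g$, then $\bar p^{g_n}\to\bar p^g$ strongly in $\G$. Every local minimizer $g^*$ on a convex set $G_{\rm ad}$ satisfies $\langle\nabla J(g^*),h-g^*\rangle_\G\ge0$ for all $h\in G_{\rm ad}$.
\end{theorem}

\begin{proof}
Let $J_l$ be the cost for the nonlinearity $f_l$, and let $u=u^{l,g}$. Define $\bar p^{l,g}$ like $\bar p^g$, using $u$ and $\Phi^{u,l}$. For $h\in\G$, the process
\[
y_t=\int_0^t\Phi^{u,l}(t,s)\,b(s)h(s)\dd s
\]
solves \eqref{lin} with initial value $0$ at time $0$ and the additional forcing $bh$. As in \cite[Proposition 3.1]{SW}, it is the G\^ateaux derivative of the state. Indeed, by \eqref{energy}, the error $\varepsilon^{-1}(u^{l,g+\varepsilon h}-u)-y$ is controlled by the $L^2$ norms of
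\[
\varepsilon^{-1}\big(f_l(u+\varepsilon y)-f_l(u)\big)-f_l'(u)y\quad\text{and}\quad\varepsilon^{-1}\big(\sigma(u+\varepsilon y)-\sigma(u)\big)-\sigma'(u)y.
\]
Both tend to zero by dominated convergence. The chain rule and Fubini's theorem now give
\begin{equation}\label{ftc}
J_l(g+h)-J_l(g)=\int_0^1\big\langle b\bar p^{l,g+\vartheta h}+\lambda(g+\vartheta h),h\big\rangle_\G\dd\vartheta.
\end{equation}
By Propositions \ref{prop:state} and \ref{prop:lin}, $\langle\bar p^{l,g}_s,v_l\rangle\to\langle\bar p^g_s,v\rangle$ whenever $v_l\rightharpoonup v$. This means that $\bar p_s^{l,g}\to\bar p_s^g$ strongly in $H$. Since these functions are uniformly bounded, they also converge in $\G$. The same argument shows that $\bar p^{g_n}\to\bar p^g$ if $g_n\rightharpoonup g$. Thus \eqref{ftc} passes to the limit, and the continuity of $g\mapsto\bar p^g$ gives $J\in C^1(\G)$. The last claim follows by differentiating along segments.
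\end{proof}

\section{The Gradient via a Pathwise Adjoint State}\label{sec:grad}
We now show how to sample $\bar p^g$ from a single trajectory. Write $u=u^g$, $U=U^{f'(u)}$ and $B_k(r)=\sigma_k'(r,u_r)$. We begin by checking that the adjoint equation of \cite{SW} remains well posed.

\begin{lemma}\label{lem:pde}
Fix $0\le t'<t\le T$. Almost surely, for every $\eta\in H$, the function
\[
p_s=U(t,s)^*\eta+\int_s^tU(r,s)^*\psi_r\dd r
\]
is the unique $p\in C([t',t];L^1(\Lambda))$ with $f'(u)p\in L^1((t',t)\times\Lambda)$ that solves
\begin{equation}\label{pde}
-\partial_sp=\Delta p+f'(u)p+\psi,\qquad p_t=\eta,
\end{equation}
in the mild sense with respect to $(S_r)$ on $L^1(\Lambda)$.
\end{lemma}

\begin{proof}
Uniqueness follows from Kato's inequality: the difference $\rho$ of two solutions satisfies $\|\rho_s\|_{L^1}\le\int_s^t\int_\Lambda f'(u)|\rho|\le L\int_s^t\|\rho_r\|_{L^1}\dd r$.

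For existence take $t'=0$. After multiplication by an exponential, we may replace the potential by $-c$, where $c=L-f'(u)\ge0$. Let $c^l=c\wedge l$ and $U^l=U^{-c^l}$. We claim that almost surely, for all $\eta\in H$,
\begin{equation}\label{L1}
c^l\,U^l(t,\cdot)^*\eta\to c\,U(t,\cdot)^*\eta\quad\text{in }L^1((0,t)\times\Lambda).
\end{equation}
Integrating the equation over $\Lambda$ shows that the left hand side has norm at most $\|\eta\|_{L^1}$. By Fatou's lemma, so has the right hand side. Granting the claim, it holds almost surely for almost every terminal time as well, by Fubini's theorem. Dominated convergence then lets us pass to the limit in the mild equations with potentials $-c^l$.

By density it suffices to prove \eqref{L1} for bounded $\eta$, and by domination it suffices to take $\eta=1$. Let $\pi^l_r=U^l(t,r)^*1$, which decreases to $\pi_r=U(t,r)^*1$. The integral $\int_0^t\int_\Lambda c^l\pi^l=|\Lambda|-\int_\Lambda\pi^l_0$ increases with $l$. By Scheff\'e's lemma, we must show that
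\[
\beta=\lim_l\int_0^t\!\!\int_\Lambda c^l\pi^l-\int_0^t\!\!\int_\Lambda c\,\pi\ \ge0
\]
vanishes. On $\{|u|\le M\}$ the convergence is dominated. Hence
\[
\beta\le\liminf_l\int_0^t\!\!\int_\Lambda c^l\pi^l1_{\{|u|>M\}}=\liminf_l\int_\Lambda\zeta^l_t,
\]
where $\zeta^l$ solves the \emph{forward} equation
\[
\partial_t\zeta^l=\Delta\zeta^l+c^l\big(1_{\{|u|>M\}}-\zeta^l\big),\qquad\zeta^l_0=0.
\]
This process is adapted, and $0\le\zeta^l\le1$. Use \eqref{cutoff} with $w=(u,u)$ and $\phi(r)=r^2$ on $[0,1]$. Since $\chi$ vanishes on $\{|u|>M\}$, the drift term is nonpositive, and the gradient term absorbs $\|\chi\nabla\zeta^l\|_{L^2}$. Thus $\E\int_\Lambda(\zeta^l_t\chi_t)^2\le C/M$. The set $\{\chi_t\ne1\}$ has measure at most $C/M^2$. So $\E\beta\le CM^{-1/2}$ for every $M$, and $\beta=0$.
\end{proof}

Let $n\in\mathbb N$, $\tau=T/n$ and $t_j=j\tau$. Define the random Hilbert--Schmidt operators
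\[
\Xi_j=\sum_k\int_{t_j}^{t_{j+1}}B_k(r)S_\tau\dd W^k_r.
\]
The $n$-th \emph{pathwise adjoint state} $p^n$ is obtained by solving, backward in time,
\begin{equation}\label{adjoint}
\begin{cases}
-\partial_tp^n=\Delta p^n+f'(u)p^n+\psi&\text{on }(t_j,t_{j+1}],\quad0\le j<n,\\
p^n_{t_j}=p^n_{t_j+}+\Xi_j^*\,p^n_{t_{j+1}},&1\le j<n,\\
p^n_T=\xi.
\end{cases}
\end{equation}
By Lemma \ref{lem:pde} this is well defined. Since $\|\Xi_j\|_2$ has all moments, $p^n_s\in L^2(\Omega;H)$. The function $p^1$ has no jumps and is the adjoint state of \cite{SW}. For Nemytskii noise the jump is simply
\[
S_\tau\Big(p^n_{t_{j+1}}\int_{t_j}^{t_{j+1}}\partial_r\varsigma(\cdot,u_t)\cdot\mathrm dW_t\Big).
\]

As in finite dimensions \cite{GG}, the scheme \eqref{adjoint} is the transpose of a forward scheme. Fix $s\in(0,T)$ and put
\[
I^n_t(G)=\sum_{t_{j+1}\le t}U(t,t_{j+1})\int_{t_j}^{t_{j+1}}G\dd W,\qquad(\Theta_nY)_r=1_{\{t_j\ge s\}}S_\tau Y_{t_j}\quad\text{for }r\in[t_j,t_{j+1}).
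\]
For $v\in H$ define $Y=Y^n(v)$ on $[s,T]$ recursively by
\begin{equation}\label{forward}
Y_t=U(t,s)v+I^n_t(B\Theta_nY).
\end{equation}
Thus $Y$ follows $U$ between grid points, and $Y_{t_{j+1}}=(U(t_{j+1},t_j)+\Xi_j)Y_{t_j}$ for $t_j\ge s$. By Lemma \ref{lem:pde} and \eqref{adjoint},
\[
\langle p^n_{t_j},Y_{t_j}\rangle=\langle p^n_{t_{j+1}},Y_{t_{j+1}}\rangle+\int_{t_j}^{t_{j+1}}\langle\psi_t,Y_t\rangle\dd t.
\]
The same identity holds between $s$ and the next grid point. Summing gives
\begin{equation}\label{duality}
\langle p^n_s,v\rangle=\Gamma_s(Y^n(v)).
\end{equation}

\begin{lemma}\label{lem:discrete}
The following estimates hold with $U$ replaced by any $U^a$, $a\le L$, with constants independent of $a$ and $n$. All integrands are progressively measurable.

(a) $\E\|I^n_t(G)\|^2\le C\int_0^t\E\|G_r\|^2\dd r$.

(b) Let $q=2$, or let $4\le q<\infty$ and assume \eqref{S}. If $Z_r$ is bounded in $L^4(\Omega;\Sch_q)$, then
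\[
\|I^n_t(BZ)\|^2_{L^4(\Omega;\Sch_q)}\le C\int_0^t\|Z_r\|_{L^4(\Omega;\Sch_q)}^2\dd r.
\]
\end{lemma}

\begin{proof}
Let $U_j=U^a(t_{j+1},t_j)$ and $\tilde S=e^{L\tau}S_\tau$. By \eqref{dom}, the operators $A_1=e^{-L\tau}U_j$ and $A_2=S_\tau-A_1$ are positivity preserving, with $A_i1\le1$. Therefore $(A_ix)^2\le A_i(x^2)$ pointwise. Adding these inequalities and integrating over $\Lambda$ gives
\begin{equation}\label{key}
\|U_jx\|^2+\|(\tilde S-U_j)x\|^2\le e^{2L\tau}\|x\|^2.
\end{equation}
For $x,m\in H$ we have $2\langle U_jx,m\rangle\le2\langle\tilde Sx,m\rangle+\|(\tilde S-U_j)x\|^2+\|m\|^2$. Consequently,
\begin{equation}\label{step}
\|U_jx+m\|^2\le e^{2L\tau}\|x\|^2+2\langle\tilde Sx,m\rangle+2\|m\|^2.
\end{equation}
The random operator $U_j$ no longer appears on the right.

It suffices to consider grid points $t=t_J$. Put $X_j=I^n_{t_j}(G)$ and $m_j=\int_{t_j}^{t_{j+1}}G\dd W$, so that $X_{j+1}=U_jX_j+m_j$. As $\langle\tilde SX_j,m_j\rangle$ has mean zero, (a) follows by iterating \eqref{step}.

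For (b) take $G=BZ$, so that $X_j$ and $m_j$ are operators. Iterating \eqref{step} as an inequality between quadratic forms gives
\begin{equation}\label{forms}
X_J^*X_J\le A+A^*+2e^{2LT}\sum_{j<J}m_j^*m_j,\qquad A=\sum_{j<J}e^{2L(t_J-t_{j+1})}(\tilde SX_j)^*m_j.
\end{equation}
Here $A$ is an It\^o integral. We claim that
\begin{equation}\label{two}
\E\|m_j\|_q^4\le C\,\E\Big(\int_{t_j}^{t_{j+1}}\|Z_r\|_q^2\dd r\Big)^2,\qquad\E[A]^2\le C\sum_{j<J}\E\int_{t_j}^{t_{j+1}}\|X_j\|_q^2\|Z_r\|_q^2\dd r,
\end{equation}
where $[A]=|\operatorname{tr}A|$ if $q=2$, and $[A]=\|A\|_{q/2}$ if $q\ge4$.

For $q=2$ this is the Burkholder--Davis--Gundy inequality in Hilbert space. For $q\ge4$ we use that, for $2\le\nu<\infty$ and $m\in\{2,4\}$,
\begin{equation}\label{ncbdg}
\E\Big\|\sum_k\int F_k\dd W^k\Big\|_\nu^m\le C\,\E\Big(\int\Big\|\sum_kF_k^*F_k\Big\|_{\nu/2}+\Big\|\sum_kF_kF_k^*\Big\|_{\nu/2}\dd r\Big)^{m/2}.
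\end{equation}
This is the Burkholder inequality in the $2$-smooth space $\Sch_\nu$ \cite{TJ,NVW}, combined with the noncommutative Khintchine inequality \cite{LP}. By (A2) and \eqref{S}, the maps $P\mapsto\sum_kB_kPB_k^*$ and $P\mapsto\sum_kB_k^*PB_k$ have norm at most $K^2$ on $\mathcal L(H)$ and on $\Sch_1$. By interpolation the same is true on $\Sch_{q/2}$. Now apply \eqref{ncbdg} with $\nu=q$ to $F_k=B_kZ$, and with $\nu=q/2$ to the integrand of $A$. H\"older's inequality for Schatten norms gives \eqref{two}.

Put $x=\max_{j\le J}\|X_j\|_{L^4(\Omega;\Sch_q)}$ and $\beta^2=\int_0^{t_J}\|Z_r\|^2_{L^4(\Omega;\Sch_q)}\dd r$. Both are finite. By \eqref{forms}, $\|X_J\|_q^2\le2[A]+C\sum_{j<J}\|m_j\|_q^2$, and likewise for all earlier indices. Taking norms in $L^2(\Omega)$ and using \eqref{two}, we get $x^2\le Cx\beta+C\beta^2$. Hence $x\le C\beta$.
\end{proof}

\begin{lemma}\label{lem:conv}
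We have $\sup_t\E\|Y^n_t(v)\|^2\le C\|v\|^2$. Let $g_n\rightharpoonup g$ and $v_n\rightharpoonup v$. Let $Y^n$ be given by \eqref{forward} for the control $g_n$ and the vector $v_n$, and let $y^n=\Phi^{g_n}(\cdot,s)v_n$. Then $\sup_{t\in[s,T]}\E\|Y^n_t-y^n_t\|^2\to0$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:discrete}(a) and Gr\"onwall's inequality.

Let $a\le L$ be bounded, and define $I^n$ with $U^a$. Let $I(G)$ be the solution with coefficients $(aI(G),G)$ and initial value zero. We show that, uniformly in $a$ and $t$,
\begin{equation}\label{consistency}
\E\|I_t(G)-I^n_t(G)\|^2\le C\|(1-P_N)G\|_{L^2}^2+C_N\tau^{1/2}\|G\|^2_{L^4}.
\end{equation}
By \eqref{energy} and Lemma \ref{lem:discrete}(a), we may assume that $G=P_NG$. In the spirit of \cite{PV} we subtract the noise. Put $\rho_t=\int_{t_j}^tG\dd W$ for $t\in[t_j,t_{j+1})$, and $\rho_T=0$. The process $\eta=I(G)-I^n(G)-\rho$ is continuous and solves $\partial_t\eta=(\Delta+a)(\eta+\rho)$. Hence
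\[
\eta_t=\int_0^tU^a(t,r)(\Delta\rho_r+a_r\rho_r)\dd r.
\]
Duhamel's formula for the constant function $1$ gives $\int_0^tU^a(t,r)(-a_r)\dd r=1-U^a(t,0)1\le1$. Since $|a|\le2L-a$, it follows that $\int_0^tU^a(t,r)|a_r|\dd r\le C$ pointwise. As $\rho$ takes values in a finite-dimensional space of bounded functions that is invariant under $\Delta$, we obtain $\|\eta_t\|_{L^\infty}\le C_N\sup_r\|\rho_r\|$. Finally,
\[
\E\sup_r\|\rho_r\|^4\le C\sum_j\E\Big(\int_{t_j}^{t_{j+1}}\|G\|^2\Big)^2\le C\tau\|G\|^4_{L^4}.
\]
This proves \eqref{consistency}.

From now on $U$, $B$ and $I^n$ belong to the control $g_n$. Apply \eqref{consistency} to \eqref{lin} with $w=u^{g_n}$, and let $l\to\infty$ with $n$ fixed. With $G^n=1_{[s,T]}By^n$, Proposition \ref{prop:lin} yields
\[
\E\|y^n_t-U(t,s)v_n-I^n_t(G^n)\|^2\le C\|(1-P_N)G^n\|^2_{L^2}+C_N\tau^{1/2}.
\]
By Propositions \ref{prop:state} and \ref{prop:lin} and by (A2), the sequence $G^n$ converges in $L^2$. So the left hand side tends to zero, uniformly in $t$. Moreover $\Theta_ny^n-y^n\to0$ in $L^2(\Omega\times(s,T);H)$, because $y^n$ is bounded and converges locally uniformly on $(s,T]$ to a mean square continuous process. Subtracting from \eqref{forward} and using Lemma \ref{lem:discrete}(a), we find
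\[
Y^n_t-y^n_t=I^n_t\big(B\Theta_n(Y^n-y^n)\big)+o(1)
\]
in $L^2(\Omega;H)$, uniformly in $t$. The same lemma and Gr\"onwall's inequality complete the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Let $\alpha\ge0$, and suppose that $\alpha>d/2-1$ or that \eqref{S} holds. Let $g\in\G$, and let $p^n$ solve \eqref{adjoint}.
\begin{enumerate}
\item[(i)] For every $s\in(0,T)$, the sequence $p^n_s$ converges in $L^2(\Omega;H_{-\alpha})$ to a limit $p_s$. Moreover $\E\|p^n_s\|^2_{H_{-\alpha}}\le C$, uniformly in $n$, in $s$ and for $g$ in bounded sets. In particular one can take $\alpha=0$ if $d=1$ or \eqref{S} holds.
\item[(ii)] The mean $\E[p_s]$ belongs to $H$, and the Fr\'echet gradient of $J$ on $\G$ is
\[
\nabla J(g)(s)=b(s)\,\E[p_s]+\lambda g(s).
\]
\item[(iii)] $b\,\E[p^n]+\lambda g\to\nabla J(g)$ in $\G$, uniformly for $g$ in bounded sets.
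\item[(iv)] If $\sigma$ does not depend on $u$, then $p=p^1$ is the unique solution of \eqref{pde} with $p_T=\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\alpha>d/2-1$, let $q=2$. Otherwise \eqref{S} holds; it then suffices to treat $\alpha=0$, and we let $q=\max\{4,d+1\}$. Put $R_N=(1-\Delta)^{-\alpha/2}(1-P_N)$.

We first find a decreasing function $\kappa\in L^1(0,T)$ such that
\begin{equation}\label{kappa}
\|S_\tau U(t_j,s)R_N\|_q^2\le\kappa(t_{j+1}-s)\qquad\text{for }s\le t_j<T.
\end{equation}
It is enough to take $N=0$. In the first case, $R_0$ is positivity preserving. By \eqref{dom}, the kernel of $S_\tau U(t_j,s)R_0$ is dominated by that of $e^{LT}S_{t_{j+1}-s}R_0$. So we can take
\[
\kappa(r)=C\sum_i(1+\mu_i)^{-\alpha}e^{-2\mu_ir}.
\]
Its integral is at most $C\sum_i(1+\mu_i)^{-1-\alpha}$, which is finite because $\alpha>d/2-1$. In the second case we combine \eqref{dom} with $\|S_r\|_2^2\le Cr^{-d/2}$ and $\|A\|_q^q\le\|A\|_2^2\|A\|_{\rm op}^{q-2}$. This gives $\kappa(r)=Cr^{-d/q}$, which is integrable because $q>d$.

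Define the operators $X_tv=Y^n_t(R_Nv)-U(t,s)R_Nv$. They satisfy
\[
X=I^n\big(B\Theta_n(X+U(\cdot,s)R_N)\big).
\]
By Lemma \ref{lem:discrete}(b) and Gr\"onwall's inequality,
\[
\sup_t\|X_t\|^2_{L^4(\Omega;\Sch_q)}\le C\Sigma_{n,N},\qquad\Sigma_{n,N}=\tau\sum_{s\le t_j<T}\|S_\tau U(t_j,s)R_N\|^2_{L^4(\Omega;\Sch_q)}.
\]
By \eqref{kappa}, $\Sigma_{n,N}\le\int_0^T\kappa$. Splitting the sum at $s+\delta$ and using the composition law, we also have
\[
\Sigma_{n,N}\le\int_0^{\delta+\tau}\kappa+C\|U(s+\delta,s)(1-P_N)\|^2_{L^4(\Omega;\Sch_2)}.
\]
The last term tends to zero as $N\to\infty$, by \eqref{dom} and dominated convergence. Therefore $\lim_N\limsup_n\Sigma_{n,N}=0$.

The duality \eqref{duality} gives $R_N(p^n_s-p^1_s)=X_T^*\xi+\int_s^TX_t^*\psi_t\dd t$. Since $\xi$ and $\psi$ have sixth moments, H\"older's inequality yields
\[
\|(1-P_N)(p^n_s-p^1_s)\|_{L^{12/5}(\Omega;H_{-\alpha})}\le C\,\Sigma_{n,N}^{1/2}.
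\]
Also $\|p^1_s\|\le C(\|\xi\|+\int_0^T\|\psi\|)$. Taking $N=0$, we see that $p^n_s$ is bounded in $L^{12/5}(\Omega;H_{-\alpha})$. By \eqref{duality} and Lemma \ref{lem:conv},
\begin{equation}\label{modes}
\langle p^n_s,e_i\rangle\to\Gamma_s\big(\Phi^g(\cdot,s)e_i\big)
\end{equation}
in $L^1(\Omega)$, and by that bound also in $L^2(\Omega)$. So each mode converges, and the high modes are asymptotically uniformly small. This proves (i).

Taking expectations in \eqref{modes} gives $\E[p_s]=\bar p^g_s$. Hence (ii) follows from Theorem \ref{thm:C1}.

For (iii), let $g_n\rightharpoonup g$ and let $p^n$ belong to $g_n$. By \eqref{duality}, Lemma \ref{lem:conv} and Propositions \ref{prop:state} and \ref{prop:lin}, we have $\langle\E[p^n_s],v_n\rangle\to\langle\bar p^g_s,v\rangle$ whenever $v_n\rightharpoonup v$. Also $\|\E[p^n_s]\|\le C$. Thus $\E[p^n]\to\bar p^g$ in $\G$, and so $\E[p^n]-\bar p^{g_n}\to0$ by Theorem \ref{thm:C1}. The argument applies along every subsequence, and bounded sets in $\G$ are relatively weakly sequentially compact. This proves (iii).

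In the situation of (iv), all $\Xi_j$ vanish, and Lemma \ref{lem:pde} applies.
\end{proof}

Together with Theorem \ref{thm:C1}, we obtain a minimum principle.

\begin{corollary}
Assume (A1)--(A3). Let $g^*$ be a local minimizer of $J$ on a convex set $G_{\rm ad}\subset\G$, and let $p$ be its pathwise adjoint state. Then
\[
\int_0^T\big\langle b(s)\E[p_s]+\lambda g^*(s),\,h(s)-g^*(s)\big\rangle\dd s\ge0\qquad\text{for all }h\in G_{\rm ad}.
\]
\end{corollary}

\begin{remark}
The jumps cannot be omitted. Take $f=0$, $\sigma(u)\dd W=u\dd W^1$, $u^0=e_0$, $g=0$ and $J(g)=\frac12\E\|u^g_T\|^2$. Then $\E[p^1_s]=e_0$, whereas $\E[p_s]=e^{T-s}e_0$.
\end{remark}

\section{A Stochastic Gradient Descent}\label{sec:descent}
Let $G_{\rm ad}\subset\G$ be nonempty, bounded, closed and convex, with metric projection $\Pi$. A control $g\in G_{\rm ad}$ satisfies the minimum principle exactly when the residual $r(g)=\|g-\Pi(g-\nabla J(g))\|_\G$ vanishes. Choose sample sizes $N_n\to\infty$, and step sizes $\gamma_n\in(0,1]$ with $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. Starting from $g_1\in G_{\rm ad}$, iterate the following steps.
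\begin{enumerate}
\item Draw $N_n$ new independent trajectories of \eqref{state} with the control $g_n$.
\item Solve \eqref{adjoint} with $n$ intervals along each trajectory, and let $\hat p_n$ be the sample mean.
\item Put $h_n=\Pi(g_n-b\hat p_n-\lambda g_n)-g_n$ and $g_{n+1}=g_n+\gamma_nh_n$.
\end{enumerate}

\begin{proposition}
Assume (A1)--(A3), and that $d=1$ or \eqref{S} holds. Then $\liminf_nr(g_n)=0$ almost surely. If $\lambda>0$, then almost surely a subsequence of $(g_n)$ converges in $\G$ to a control that satisfies the minimum principle.
\end{proposition}

\begin{proof}
Let $\varepsilon_n=b\hat p_n+\lambda g_n-\nabla J(g_n)$. By Theorem \ref{thm:main}(i) and (iii), $\E\|\varepsilon_n\|_\G^2\le C/N_n+o(1)$. By Theorem \ref{thm:C1}, $\nabla J$ is uniformly continuous on bounded sets. The projection inequality gives $\langle\nabla J(g_n)+\varepsilon_n,h_n\rangle_\G\le-\|h_n\|_\G^2$, and we have $r(g_n)\le\|h_n\|_\G+\|\varepsilon_n\|_\G$. Hence
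\[
\E J(g_{n+1})\le\E J(g_n)-\tfrac12\gamma_n\E\,r(g_n)^2+o(\gamma_n).
\]
As $J\ge0$ and $\sum_n\gamma_n=\infty$, we get $\liminf_n\E\,r(g_n)^2=0$. Fatou's lemma gives the first claim.

Pass to a subsequence with $r(g_n)\to0$ and $g_n\rightharpoonup g$. Testing the projection inequality with $g$ gives $\langle\nabla J(g_n),g-g_n\rangle_\G\ge o(1)$. Since $\bar p^{g_n}$ converges strongly, $\lambda\|g_n\|_\G^2\le\lambda\|g\|_\G^2+o(1)$. For $\lambda>0$ the convergence is therefore strong, and $r(g)=0$.
\end{proof}

\section{Two Applications}\label{sec:ex}
In this section $b=1$, $c_{\overline\Lambda}=0$, $c_T=1$ and $u^T=0$.

\subsection{Sharpness of the Regularity of the Adjoint State}
\begin{proposition}\label{prop:sharp}
Let $d\ge2$, $f=0$, $u^0=e_0$, $g=0$ and $\sigma_k(u)=\langle u,e_k\rangle e_0$ for $k\ge1$. Then (A1)--(A3) hold, and for every $s\in(0,T)$ we have $p_s\notin H_{1-d/2}$ almost surely. In particular $p_s\notin H$.
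\end{proposition}

\begin{proof}
Bessel's inequality gives (A2). The state is $u_t=e_0$, so $\xi=e_0$. For $k\ge1$,
\[
\Phi^g(T,s)e_k=e^{-\mu_k(T-s)}e_k+e_0\int_s^Te^{-\mu_k(r-s)}\dd W^k_r.
\]
By \eqref{modes}, the coefficients $\langle p_s,e_k\rangle$ are independent centered Gaussian variables with variances $(1-e^{-2\mu_k(T-s)})/(2\mu_k)$. Hence $\sum_k(1+\mu_k)^{1-d/2}\langle p_s,e_k\rangle^2$ is a sum of independent squared Gaussian variables with means comparable to $1/k$. It diverges almost surely.
\end{proof}

\subsection{Control at an Unstable Steady State}
Let $f(r)=r^2-r^3$ and $u^0=0$. Without noise, $g=0$ is optimal. The simulations in \cite[Subsection 6.2]{SW} indicate that this fails for additive noise, but a proof is given there only for a related ordinary SDE.

\begin{proposition}
Let $d\ge1$ and $\lambda\ge0$, and let $\sigma\in\ell^2(H)\setminus\{0\}$ be constant. Then for all small $\delta>0$ we have $J(-\varepsilon1_{(T-\delta,T)})<J(0)$ once $\varepsilon>0$ is small enough. In particular $g=0$ is not a local minimizer.
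\end{proposition}

\begin{proof}
Let $u$ be the uncontrolled state. Let $\tilde u$ solve the same equation, with the same noise, for $\tilde f(r)=-r^2-r^3$. Then $-\tilde u$ solves the original equation driven by $-W$, so it has the law of $u$. The difference $z=u-\tilde u$ has coefficients $(D,0)$, where
\[
D=u^2+\tilde u^2-cz\ge c\big(\tfrac23-z\big),\qquad c=u^2+u\tilde u+\tilde u^2\ge\tfrac12(u^2+\tilde u^2).
\]
Choose a convex $\phi\in C^2(\R)$ with bounded first and second derivatives, such that $\phi'<0$ on $(-\infty,\frac23)$ and $\phi=0$ on $[\frac23,\infty)$. By Lemma \ref{lem:ito}, the function $m(t)=\E\int_\Lambda\phi(z_t)$ satisfies
\[
m(t)-m(s)\le-\E\int_s^t\!\!\int_\Lambda|\phi'(z)|\,c\,\big(\tfrac23-z\big)^+\le0\qquad\text{for }s\le t.
\]
Suppose that $m(T)=m(0)$. Then $m$ is constant, and $u=\tilde u=0$ almost everywhere on $\{z<\frac23\}$. In particular $z\ge0$, and the constancy of $m$ forces $z=0$. Hence $u=0$ almost everywhere, which contradicts $\sigma\ne0$. Therefore $m(T)<|\Lambda|\phi(0)$, and Jensen's inequality gives
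\[
\E\int_\Lambda u_T=\frac12\,\E\int_\Lambda z_T>0.
\]
By Theorem \ref{thm:main}(iv), $p_s\to u_T$ in $L^1(\Lambda)$ almost surely as $s\uparrow T$, and $\|p_s\|\le C\|u_T\|$. Thus $\int_\Lambda\nabla J(0)(s)=\E\int_\Lambda p_s>0$ for $s$ close to $T$, which proves the claim.
\end{proof}

\end{document}
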